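# Accumulation Points of the Smoothing Nonlinear Conjugate Gradient Method for Nonsmooth Nonconvex Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing nonlinear conjugate gradient method of Chen and Zhou was introduced with the assertion that all its accumulation points are Clarke stationary. The original proof covers only the iterates at which the smoothing parameter is reduced. We ask what happens between two reductions, and we show that the assertion is false in general. There is a coercive, Lipschitz, weakly convex function on $R^3$ for which the method, with mollifier smoothing and a small initial smoothing parameter, has a nonstationary accumulation point. We also prove that the assertion is true for coercive weakly convex functions with the Kurdyka–Łojasiewicz property, under standard bounds on the smoothing function. The method needs no restart or safeguard. This covers the image restoration model with a blurring matrix of full column rank and a definable potential function, including all three potentials of Chen and Zhou. For such a matrix, any admissible potential and almost every observed image, the whole sequence converges.

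**Keywords.** Image restoration, nonlinear conjugate gradient method, smoothing function, weak convexity, Clarke stationary point, counterexample

**AMS subject classification.** 65K05, 90C26, 65F22

## 1 Introduction

In image restoration one seeks an image $x\in R^n$ from blurred and noisy data $b\approx Ax$. A common way to keep edges sharp [13] is to minimize

$$f(x)=\|Ax-b\|^2+\beta\sum_{i=1}^q\varphi(w_i^Tx), \tag{1.1}$$

where $\beta>0$, the $w_i^T$ are rows of a difference matrix, and $\varphi$ is a nonsmooth nonconvex potential such as

$$\varphi_1(t)=\frac{\alpha|t|}{1+\alpha|t|},\qquad \varphi_2(t)=\log(1+\alpha|t|),\qquad \varphi_3(t)=(|t|+\alpha)^p, \tag{1.2}$$

with $\alpha>0$ and $0<p<1$.

Chen and Zhou [5] replace $f$ by a smoothing function $\tilde f(\cdot,\mu)$, run a symmetric conjugate gradient iteration, and reduce $\mu$ whenever the gradient norm falls below $\gamma\mu$. Their Theorem 2.6 shows that $\mu_k\to0$, so the tested gradients tend to zero along the iterates at which $\mu$ is reduced. They conclude that every accumulation point of the whole sequence is Clarke stationary, both for (1.1) and for Lipschitz functions smoothed by mollifiers. However, the theorem says nothing about the other iterates. This raises a question:

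*Between two reductions of $\mu$, can the conjugate gradient directions carry the iterates to a nonstationary point and back, with a loss of function value that tends to zero?*

Steepest descent cannot do this, because leaving a neighborhood of a nonstationary point costs a fixed decrease. The directions of [5], in contrast, may become orthogonal to the gradient as $\mu\to0$.

Later work does not settle the question. The convergence theorem for the related descent method in [6] is stated for the subsequence of reductions. The Kurdyka–Łojasiewicz (KL) framework [2] needs descent and relative error constants that do not degenerate. For variable smoothing [4], Xu, Li and Pong [19] recently proved sequential convergence under a KL assumption. Tao [16, 17] gave counterexamples and convergence theorems for variable-smoothing splitting methods. These results concern gradient or splitting steps and do not cover conjugate gradient directions. There is also reason for doubt. The Polak–Ribière–Polyak (PRP) method can cycle on smooth nonconvex functions [14], and memoryless BFGS can stall on nonsmooth convex ones [1].

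In this paper we answer the question for weakly convex objectives and smoothing functions satisfying Assumption B of Section 2.

1. If $f$ has the KL property, every accumulation point is stationary (Theorem 2.6). An excursion costs a fixed multiple of $\sqrt\mu$, while only $o(\sqrt\mu)$ remains to be spent.
2. For (1.1) with $A$ of full column rank, this proves the assertion of [5] for every $b$ and every definable admissible potential (Theorem 3.1). For almost every $b$, definability is unnecessary and the whole sequence converges (Theorem 3.2).
3. Without the KL property the assertion fails, already in $R^3$ with mollifier smoothing (Theorem 4.1). This example is not of the form (1.1), and it does not contradict [5, Theorem 2.6].

Section 2 describes the method and proves the general convergence theorem. Section 3 applies it to image restoration. Section 4 constructs the counterexample.

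We write $\|\cdot\|$ for the Euclidean norm and $\partial f$ for the Clarke subdifferential. A point $x$ is stationary if $0\in\partial f(x)$. A function $f$ is $\nu$-weakly convex if $f+\frac\nu2\|\cdot\|^2$ is convex. In that case $\xi\in\partial f(x)$ if and only if

$$f(x')\ge f(x)+\xi^T(x'-x)-\frac\nu2\|x'-x\|^2\quad\text{for all }x'. \tag{1.3}$$

## 2 Algorithm description and convergence

For vectors with $s^Tz>0$, let

$$H(s,z)=I-\frac{sz^T+zs^T}{s^Tz}+\frac{2\|z\|^2}{(s^Tz)^2}ss^T. \tag{2.1}$$

Write $g_k=\nabla\tilde f(x_k,\mu_k)$. The following is [5, Algorithm 2.2] in matrix form.

**Algorithm 2.1.**

**Step 0.** Choose $\varepsilon_0,\gamma,\mu_0>0$, $r\ge0$, $\delta,\rho,\gamma_1\in(0,1)$ and $x_0\in R^n$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$\tilde f(x_k+\alpha d_k,\mu_k)\le\tilde f(x_k,\mu_k)+\delta\alpha g_k^Td_k. \tag{2.2}$$

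Put $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

**Step 2.** If $\|\nabla\tilde f(x_{k+1},\mu_k)\|<\gamma\mu_k$, put $\mu_{k+1}=\gamma_1\mu_k$. Otherwise put $\mu_{k+1}=\mu_k$.

**Step 3.** Put $d_{k+1}=-H(s_k,z_k)g_{k+1}$, where

$$y_k=g_{k+1}-g_k,\qquad z_k=y_k+t_ks_k,\qquad t_k=\varepsilon_0\|g_{k+1}\|^r+\max\Big\{0,-\frac{s_k^Ty_k}{\|s_k\|^2}\Big\}.$$

Increase $k$ by one and return to Step 1.

We consider infinite runs, so $g_k\ne0$ for all $k$. Otherwise $s_k=0$ and Step 3 is undefined. We call $k$ a *reduction index* if $\mu_k<\mu_{k-1}$.

**Assumption B.** The level sets of $f$ are bounded. There are $\kappa,\nu,L>0$ such that, for $0<\mu\le\mu_0$,

(i) $|\tilde f(x,\mu)-f(x)|\le\kappa\mu$ for all $x$;

(ii) $\tilde f(\cdot,\mu)$ is $\nu$-weakly convex;

(iii) $\nabla\tilde f(\cdot,\mu)$ is Lipschitz continuous with constant $L/\mu$.

Assumption B is in force in the rest of this section. It implies that $f$ is $\nu$-weakly convex. It also gives the hypotheses of [5, Theorem 2.6], namely bounded level sets and a Lipschitz gradient for each fixed $\mu$. That theorem states in particular that $\mu_k\to0$, so there are infinitely many reduction indices.

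### 2.1 Search directions

The matrix (2.1) is a positive multiple of Shanno's self-scaling memoryless BFGS matrix [15]. The next lemma is a form of its known spectral structure.

**Lemma 2.1.** *Let $s^Tz>0$, let $\vartheta$ be the angle between $s$ and $z$, and put $\hat s=s/\|s\|$, $\hat z=z/\|z\|$. Then $H=H(s,z)$ is positive definite and*

$$H^{-1}=I-\hat s\hat s^T+\hat z\hat z^T.$$

*Moreover, $d=-Hg$ satisfies $-g^Td\ge\cos\vartheta\,\|g\|\|d\|$.*

**Proof** Put $c=\cos\vartheta$ and $B=I-\hat s\hat s^T+\hat z\hat z^T$. Both $H$ and $B$ are the identity on $\{s,z\}^\perp$, and

$$H\hat z=\hat s/c,\qquad H\hat s=2\hat s/c^2-\hat z/c,\qquad B\hat s=c\hat z,\qquad B\hat z=2\hat z-c\hat s.$$

Hence $BH=I$. The only possible nonzero eigenvalues of $B-I$ are $\pm\sin\vartheta$. So $B$ is positive definite and $B^2+c^2I\preceq2B$. Since $Bd=-g$, we obtain

$$-2g^Td\ge\|g\|^2+c^2\|d\|^2\ge2c\|g\|\|d\|. \qquad\square$$

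Lipschitz continuity alone bounds $\cos\vartheta$ from below by a multiple of $\mu$. Weak convexity improves this to $\sqrt\mu$. A square-root bound of this kind is known for the PRP method with exact line search on strongly convex functions [7].

**Lemma 2.2.** *There is $c_1>0$ such that, if $k\ge1$ is not a reduction index, then*

$$-g_k^Td_k\ge c_1\sqrt{\mu_k}\,\min\{1,\|g_k\|^r\}\,\|g_k\|\|d_k\|. \tag{2.3}$$

**Proof** Write $s,y,z,t$ for $s_{k-1},y_{k-1},z_{k-1},t_{k-1}$. Both gradients in $y$ belong to the same function $\tilde f(\cdot,\mu_k)$. Adding $\frac\nu2\|\cdot\|^2$ makes this function convex, and its gradient then has Lipschitz constant $L'=L/\mu_k+\nu$. Cocoercivity [12, Theorem 2.1.5] gives

$$\|y+\nu s\|^2\le L's^T(y+\nu s).$$

Put $\lambda=s^Tz/\|s\|^2$. Then $\lambda\ge\varepsilon_0\|g_k\|^r$, $s^Ty\le\lambda\|s\|^2$ and $0\le t\le\lambda+\nu$. From $z=(y+\nu s)+(t-\nu)s$ we get

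$$\frac1{\cos\vartheta}=\frac{\|z\|}{\lambda\|s\|}\le\frac{\sqrt{L'(\lambda+\nu)}+\lambda+\nu}{\lambda}.$$

The right side decreases in $\lambda$, so we may replace $\lambda$ by $\varepsilon_0\min\{1,\|g_k\|^r\}$. The numerator is then $O(\mu_k^{-1/2})$, and Lemma 2.1 gives (2.3). □

### 2.2 Accumulation points

As in [8], we measure stationarity by a proximal step. It is used only in the analysis. Let

$$p(x)=\operatorname*{argmin}_{x'}\Big\{f(x')+\Big(\frac\nu2+1\Big)\|x'-x\|^2\Big\},\qquad \Gamma(x)=\|x-p(x)\|.$$

Then

$$(\nu+2)(x-p(x))\in\partial f(p(x)). \tag{2.4}$$

The map $\partial f+(\nu+2)I$ is strongly monotone with modulus 2. Hence $\Gamma$ is Lipschitz continuous with constant $L_\Gamma=2+\nu/2$, and it vanishes exactly at the stationary points.

**Lemma 2.3.** *Let $0<\mu\le\mu_0$ and $G=\|\nabla\tilde f(x,\mu)\|$. Then*

$$f(x)-f(p(x))\le2\kappa\mu+G\,\Gamma(x)+\frac\nu2\Gamma(x)^2,\qquad \Gamma(x)\le G+\sqrt{2\kappa\mu}. \tag{2.5}$$

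**Proof** The first inequality follows from (1.3) for $\tilde f(\cdot,\mu)$ and Assumption B(i). By the definition of $p$, its left side is at least $(\nu/2+1)\Gamma(x)^2$. Hence $\Gamma(x)^2\le2\kappa\mu+G\,\Gamma(x)$, which gives the second. □

**Lemma 2.4.** *Let $E_k=\tilde f(x_k,\mu_k)+\kappa\frac{1+\gamma_1}{1-\gamma_1}\mu_k$. Then*

$$E_{k+1}\le E_k+\delta g_k^Ts_k. \tag{2.6}$$

*The sequence $\{x_k\}$ is bounded, $E_k$ decreases to a limit $f^*$, and $f(x_k)\to f^*$.*

**Proof** Replacing $\mu$ by $\gamma_1\mu$ increases $\tilde f$ by at most $\kappa(1+\gamma_1)\mu$. The second term of $E_k$ falls by exactly this amount, so (2.2) implies (2.6). The remaining claims follow from $f(x_k)\le E_k\le f(x_k)+O(\mu_k)$ and the boundedness of the level sets. □

The next result gives the cost of an excursion.

**Proposition 2.5.** *There are $C_0,C_1>0$ such that, for every $k\ge1$ with $\Gamma(x_k)\ge C_0\sqrt{\mu_k}$,*

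$$\Gamma(x_k)^{2+r}\le C_1\frac{E_k-f^*}{\sqrt{\mu_k}}. \tag{2.7}$$

**Proof** Take $C_0=4\max\{\sqrt{2\kappa/\gamma_1},\ \gamma\sqrt{\mu_0}/\gamma_1\}$. Put $\epsilon=\Gamma(x_k)$, and let $\mathcal B$ be the ball with center $x_k$ and radius $\epsilon/(2L_\Gamma)$. We have $\Gamma\ge\epsilon/2$ on $\mathcal B$. By (2.5),

$$\|\nabla\tilde f(x,\mu)\|\ge\epsilon/4\ge\gamma\mu\qquad\text{for }x\in\mathcal B,\quad \mu\le\mu_{k-1}.$$

Thus no reduction index $i\ge k$ has $x_i\in\mathcal B$. Since there are infinitely many reduction indices, there is a first $l>k$ with $x_l\notin\mathcal B$.

For $k\le i<l$ we have $\mu_i=\mu_{i-1}=\mu_k$ and $\|g_i\|\ge\epsilon/4$. By (2.3) and (2.6),

$$E_k-f^*\ge E_k-E_l\ge\delta c_1\sqrt{\mu_k}\,\min\{1,(\epsilon/4)^r\}\,\frac\epsilon4\sum_{i=k}^{l-1}\|s_i\|.$$

The sum is at least $\epsilon/(2L_\Gamma)$. Since $\{\Gamma(x_k)\}$ is bounded, (2.7) follows. □

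To bound the right side of (2.7), we use the following condition at a stationary point $x^*$. For every $\epsilon>0$,

$$f(x)-f(x^*)\le\epsilon\|\xi\|\quad\text{whenever }\xi\in\partial f(x)\text{ and }(x,\xi)\text{ is sufficiently close to }(x^*,0). \tag{2.8}$$

The KL property [2] implies (2.8). That property provides a continuous, concave, increasing function $\chi$ with $\chi(0)=0$ such that $\chi'(f(x)-f(x^*))\|\xi\|\ge1$ for $x$ near $x^*$ with $f(x)>f(x^*)$. It remains to note that $t\chi'(t)\le\chi(t)\to0$ as $t\downarrow0$.

**Theorem 2.6.** *Suppose that Assumption B holds and that (2.8) holds at every stationary point. Then $\Gamma(x_k)\to0$. Every accumulation point of $\{x_k\}$ is stationary and has value $f^*$.*

*If (2.8) holds with $C\|\xi\|^2$ in place of $\epsilon\|\xi\|$, where $C$ may depend on $x^*$, then $\Gamma(x_k)=O(\mu_k^{1/(4+2r)})$.*

**Proof** Let $j$ run over the reduction indices, and put $p_j=p(x_j)$. Step 2 and Lemma 2.3, with $\mu=\mu_{j-1}=\mu_j/\gamma_1$, give

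$$\Gamma(x_j)=O(\sqrt{\mu_j}),\qquad E_j\le f(p_j)+O(\mu_j).$$

By (2.4), there is $\xi_j\in\partial f(p_j)$ with $\|\xi_j\|=O(\sqrt{\mu_j})$.

Every subsequence of $\{x_j\}$ has a further subsequence converging to some $x^*$. This point is stationary, $f(x^*)=f^*$, and $p_j\to x^*$ along the same subsequence. Applying (2.8) at $x^*$, we conclude that

$$E_j-f^*=o(\sqrt{\mu_j}).$$

Under the stronger hypothesis, the same argument gives $E_j-f^*=O(\mu_j)$.

For an arbitrary large $k$, let $j\le k$ be the last reduction index. Then $\mu_k=\mu_j$ and $E_k\le E_j$, so both estimates extend to all $k$. Proposition 2.5, the continuity of $\Gamma$ and Lemma 2.4 finish the proof. □

**Remark 2.1** The line search enters only through (2.2) and the limit $\mu_k\to0$. The theorem therefore also holds for the Wolfe variant in [5, Remark 2.4].

## 3 Application to image restoration

We call $\varphi\ge0$ *admissible* if $\varphi(t)=\psi(t)+c|t|$, where $c>0$ and $\psi'$ is Lipschitz continuous. All potentials in the class of [5] are admissible, by the proof of [5, Proposition 3.1(v)].

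Let $\omega$ be a bounded even probability density on $R$ with a finite first moment. The smoothing function of [5] is

$$\tilde f(x,\mu)=\|Ax-b\|^2+\beta\sum_{i=1}^q\big(\psi(w_i^Tx)+c\,s_\mu(w_i^Tx)\big),\qquad s_\mu(t)=\int|t-\mu\tau|\,\omega(\tau)\,d\tau. \tag{3.1}$$

The function $s_\mu$ is convex and differs from $|t|$ by at most $\mu\int|\tau|\omega$. Its derivative has Lipschitz constant $2\|\omega\|_\infty/\mu$. Hence Assumption B holds whenever $A$ has full column rank.

**Theorem 3.1.** *Let $A$ have full column rank, and let $\varphi$ be admissible and definable in an o-minimal structure. For every $b$, every accumulation point of Algorithm 2.1 with (3.1) is a stationary point of (1.1). This applies to the three potentials in (1.2).*

**Proof** The function $f$ is definable, so it has the KL property [3], and Theorem 2.6 applies. The potentials (1.2) are definable in the real exponential field, which is o-minimal [18]. □

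The density $\omega$ need not be definable. For almost every observed image, the potential need not be either. The proof uses generic linear perturbations in the spirit of [9], with the area formula in place of semialgebraic geometry.

**Theorem 3.2.** *Let $A$ have full column rank and let $\varphi$ be admissible. For all $b$ outside a set of Lebesgue measure zero, every infinite run of Algorithm 2.1 with (3.1) converges to a stationary point $x^*$ of (1.1), and*

$$\|x_k-x^*\|=O(\mu_k^{1/(4+2r)}).$$

*The exceptional set is independent of $\omega$, the starting point and the parameters of the algorithm.*

**Proof** Write $f(x)=f_0(x)-v^Tx+\|b\|^2$, where $v=2A^Tb$ and $f_0$ is $\nu$-weakly convex and independent of $b$. The linear map $b\mapsto v$ is onto, so it suffices to exclude a null set of vectors $v$.

Let $X(\zeta)$ be the unique solution $x$ of $\zeta\in\partial f_0(x)+(\nu+1)x$, and put $V(\zeta)=\zeta-(\nu+1)X(\zeta)$. Both maps are Lipschitz continuous, and $(X,V)$ parametrizes the graph of $\partial f_0$. The stationary points of $f$ are the points $X(\zeta)$ with $V(\zeta)=v$.

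Let $Z$ be the set on which $V$ has an invertible derivative. By Rademacher's theorem and the area formula [10], $V(R^n\setminus Z)$ is a null set, and we exclude it. Then $V(\zeta)=v$ implies $\|\zeta'-\zeta\|\le C\|V(\zeta')-v\|$ for $\zeta'$ near $\zeta$. Take $\zeta'=v+\xi+(\nu+1)x$. At every stationary point $x^*$ we obtain

$$\|x-x^*\|\le C\|\xi\|\quad\text{for }\xi\in\partial f(x),\ (x,\xi)\text{ near }(x^*,0). \tag{3.2}$$

By (1.3), $f(x)-f(x^*)\le C'\|\xi\|^2$ for these pairs. Thus both parts of Theorem 2.6 apply.

Next we show that, for almost every $v$, distinct stationary points have distinct values. The set $Z$ is a countable union of Borel sets $Z_i$, on each of which $V$ is injective with a Lipschitz inverse [10, Section 3.3.1]. On $V(Z_i)$ define

$$X_i=X\circ(V|_{Z_i})^{-1},\qquad F_i(v)=f_0(X_i(v))-v^TX_i(v).$$

Applying (1.3) at $X_i(v)$ and at $X_i(v')$ gives

$$F_i(v')-F_i(v)=-X_i(v)^T(v'-v)+O(\|v'-v\|^2).$$

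Let $M_{ij}$ be the set where $F_i$ and $F_j$ are both defined and equal. For $v,v'\in M_{ij}$,

$$(X_i(v)-X_j(v))^T(v'-v)=O(\|v'-v\|^2).$$

This forces $X_i(v)=X_j(v)$ at every density point of $M_{ij}$. The other points of the sets $M_{ij}$ form a null set, which we also exclude.

All accumulation points of the bounded sequence $\{x_k\}$ are stationary and have the same value. Hence there is only one, $x^*$. Finally, (2.4) and (3.2) give

$$\|x_k-x^*\|\le\Gamma(x_k)+\|p(x_k)-x^*\|=O(\Gamma(x_k)). \qquad\square$$

## 4 A nonstationary accumulation point

We now show that (2.8) cannot be omitted from Theorem 2.6. In this section $\omega$ is any even $C^1$ probability density supported in the unit ball of $R^3$, and

$$\tilde f(x,\mu)=\int f(x-\mu z)\,\omega(z)\,dz. \tag{4.1}$$

If $f$ is coercive, Lipschitz and weakly convex, then (4.1) satisfies Assumption B.

**Theorem 4.1.** *Fix $\varepsilon_0,\gamma>0$, $r\ge0$ and $\delta,\rho,\gamma_1\in(0,1)$. There exist a coercive, globally Lipschitz, weakly convex function $f:R^3\to R$ and a point $x_0$ with the following property. For all sufficiently small $\mu_0$, Algorithm 2.1 with (4.1) has the origin as an accumulation point, and $e_3^T\xi\ge1/4$ for every $\xi\in\partial f(0)$.*

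The function $f$ will be the supremum of a fixed background function and countably many concave quadratics, called *pieces*. We first construct a run of Steps 1 and 3 on $f$ itself. We then show that smoothing does not change this run.

Two cases of Step 3 will be used. First, if $y_k$ is parallel to $s_k$, then $d_{k+1}=-g_{k+1}$. Second, suppose that $g_k^Td_k=-\|g_k\|^2$ and $g_{k+1}^Td_k=0$. Then

$$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{\|g_k\|^2+\varepsilon_0\|g_{k+1}\|^r\alpha_k\|d_k\|^2}, \tag{4.2}$$

and again $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2$.

### 4.1 Relays

A relay produces many iterates with tiny gradients, followed by a prescribed search direction $J$. Given $0<a<\|J\|$, choose a unit vector $w$ with $w^TJ=-a$, and put

$$u=\frac{J+aw}{\|J+aw\|},\qquad \ell=\frac{a^2}{(1+\varepsilon_0a^r)\|J+aw\|}.$$

Then $u^Tw=0$. The *relay of height $h$* is the following maximum of two pieces:

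$$F(x)=h-\tfrac12\|x\|^2+\max\{0,W(x)\},\qquad W(x)=(aw+2\ell u)^T(x-2\ell u)+\ell^2/4.$$

**Lemma 4.2.** *Fix an incoming step $s$ and a previous gradient $g'$ with $s^Tg'<0$. For every large integer $m$ there is an entry point $x$ with $0<\|x\|\le2^{-m}\ell$ from which Steps 1 and 3, applied to $F$, use stepsize 1 and visit*

$$2^{-m}\ell u,\quad 2^{1-m}\ell u,\quad\dots,\quad\ell u,\quad2\ell u.$$

*At the exit point $2\ell u$, the gradient is $aw$ and the direction is $J$.*

**Proof** We have $W<0$ on the segment $[0,\ell u]$, so $\nabla F(x)=-x$ near it. Let $H_x$ be the matrix of Step 3 when the new gradient is $-x$. Since $s^Tg'<0$, this matrix is positive definite and continuous in $x$ near $0$.

The map $x\mapsto(I+H_x)^{-1}2^{-m}\ell u$ sends the ball of radius $2^{-m}\ell$ into itself. By Brouwer's theorem it has a fixed point, which we take as the entry point. The step $H_xx$ leads from it to $2^{-m}\ell u$.

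On a concave quadratic, stepsize 1 passes the Armijo test. Also $y_k=-s_k$, so the next direction is the negative gradient and the iterate doubles. The step from $\ell u$ to $2\ell u$ decreases $F$ by $5\ell^2/4>\delta\ell^2$ and is accepted. At $2\ell u$ we have $W>0$ and $\nabla F=aw$. Formula (4.2) gives the direction

$$-aw+\frac{a^2}{(1+\varepsilon_0a^r)\ell}\,u=J. \qquad\square$$

### 4.2 Zigzags

A zigzag takes $N$ very short steps, during which the direction grows geometrically. This growth, caused by obtuse angles between successive gradients, is familiar from the analysis of the PRP method [11, 14]. Here we realize it with Armijo steps and convex data whose gradients all have third component $1/2$.

Put $D=10^{-3}/\varepsilon_0$. Fix

$$\max\{\delta,\tfrac23\}<\theta<1,\qquad \sigma=\tfrac16\min\{1-\theta,\ \theta-\tfrac23,\ 1-\rho\},\qquad 1<\lambda<\min\{1.05,\,1/\rho\}.$$

Let $N$ be large and put $a=10^{-N}$. Indices in this subsection are local to the zigzag.

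Start with the output of a relay with $J=De_1$, that is, $d_{-1}=De_1$, $g_{-1}=aw$ and $\alpha_{-1}=1$. For $0\le k\le N$, define

$$g_k=\bar g_k+\tau_ke_1,\qquad \bar g_k=\big(0,\ (-1)^k\sqrt3/2,\ 1/2\big)^T,$$

where $\tau_k$ is determined by $g_k^Td_{k-1}=0$. Define $d_k$ by (4.2). For $k<N$, choose a power $\alpha_k$ of $\rho$ so small that

$$2^r\varepsilon_0\alpha_k\|d_k\|^2\le10^{-3},\qquad \alpha_k\|d_k\|\le\min\{\sigma\alpha_{k-1},\,10^{-N}\}. \tag{4.3}$$

**Lemma 4.3.** *Write $d_k=D_k(e_1+v_k)$ with $v_k\perp e_1$. For large $N$, we have $900\le D_0\le1100$, and $|\tau_k|,\|v_k\|\le0.01$ for all $k$. For $k\ge1$, both $\beta_k$ and $D_k/D_{k-1}$ lie in $[1.49,1.51]$. Moreover,*

$$g_j^Td_k\ge-2/3\qquad(0\le k<j\le N). \tag{4.4}$$

**Proof** We have $\tau_0=0$, and $D_0=\beta_0D\to1/(\varepsilon_0D)=1000$ as $N\to\infty$. The recursion reads

$$\tau_k=-\bar g_k^Tv_{k-1},\qquad D_k=\beta_kD_{k-1}-\tau_k,\qquad v_k-v_{k-1}=\frac{\tau_kv_{k-1}-\bar g_k}{D_k},$$

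with $v_{-1}=0$.

Suppose that $k\ge1$ and that the bounds hold up to $k-1$. Then $|\tau_k|\le0.01$. Since $\bar g_k^T\bar g_{k-1}=-1/2$, the numerator of $\beta_k$ is within $0.0002$ of $1.5$. By (4.3), its denominator lies in $[1,1.0011]$. This gives the bounds on $\beta_k$ and $D_k/D_{k-1}$. It also gives $\|v_k\|\le1.01\sum_{i=0}^kD_i^{-1}<0.01$, which completes the induction.

From $g_j^Td_{j-1}=0$ and $\beta_id_{i-1}=d_i+g_i$, we obtain

$$g_j^Td_k=\sum_{i=k+1}^{j-1}\frac{g_j^Tg_i}{\beta_{k+1}\cdots\beta_i}.$$

The numerator is positive if $j-i$ is even, and at least $-0.501$ otherwise. Hence the sum is at least $-0.501\sum_{l\ge0}1.49^{-2l-1}>-2/3$. □

Choose a power $\alpha_N$ of $\rho$ such that $J^{(N)}=\alpha_Nd_N$ has length in $(\rho D,D]$. Restrict $N$ to a subsequence along which $J^{(N)}\to J^*$, and put $D^*=\|J^*\|$. Define the *height* of the zigzag by

$$\Delta=\lambda\delta\alpha_N\|g_N\|^2.$$

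By Lemma 4.3, $\Delta\to0$ and $10^{-N}=o(\Delta^3)$.

The points of the zigzag and their relative values are

$$c_k=-\sum_{i=k}^{N-1}\alpha_id_i,\qquad \phi_k=\theta\sum_{i=k}^{N-1}\alpha_i\|g_i\|^2\qquad(0\le k\le N).$$

The entry point is $c_0$ and the exit point is $c_N=0$. By (4.3), all $c_k$ and $\phi_k$ are $o(\Delta^3)$. For $k<N$,

$$\sum_{k<i<N}\alpha_i\|d_i\|\le2\sigma\alpha_k,\qquad \phi_{k+1}\le2\sigma\alpha_k,\qquad \phi_k\le2\alpha_k. \tag{4.5}$$

Fix $\Lambda$, independent of $N$, with $\Lambda D^*\ge100$ and $(0.09\Lambda D^*-\frac12)(1-\rho)\ge4$. The pieces of the zigzag are $\Delta+\pi_k$ for $0\le k\le N$, together with $\Delta+\pi_*$, where

$$\pi_k(x)=\phi_k+g_k^T(x-c_k)-\Lambda\|x-c_k\|^2,$$

$$\pi_*(x)=-\sigma\alpha_{N-1}+\big(0.9\Lambda D^*e_1+\tfrac12e_3\big)^Tx-\Lambda\|x\|^2.$$

For large $N$, all these pieces are negative when $\|x\|\ge0.95D^*$. The last piece serves to reject long trial steps.

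**Lemma 4.4.** *The following statements hold for large $N$.*

*(i) At $c_k$, the piece $\Delta+\pi_k$ is strictly larger than the other pieces.*

*(ii) Let $F$ be a function that dominates all the pieces, equals $\Delta+\pi_k$ near each $c_k$, and is nonnegative for $\|x\|\ge0.8D^*$. Then the Armijo test at $c_k$ in the direction $d_k$ rejects every $\alpha\ge\alpha_k/\rho$. For $k<N$, it accepts $\alpha_k$ with strict inequality.*

**Proof** (i) For $k<j$, (4.4) and (4.5) give

$$\pi_k(c_j)-\phi_j\le-(1-\theta-5\sigma)\alpha_k<0,\qquad \pi_j(c_k)-\phi_k\le-\big(\theta-\tfrac23-3\sigma\big)\alpha_k<0.$$

The linear part of $\pi_*$ is positive on every $d_i$. Hence $\pi_*(c_k)<0\le\phi_k$.

(ii) Acceptance follows from $\theta>\delta$. Now let $\alpha\ge\alpha_k/\rho$ and $T=c_k+\alpha d_k$.

Suppose that $k<N$ and $\|T\|\le0.8D^*$. Since $T=(\alpha-\alpha_k)d_k+c_{k+1}$, Lemma 4.3 and (4.5) give $e_1^TT\ge0.99\|T\|$ and $\|T\|\ge(1-\rho)\alpha_k$. Therefore

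$$\pi_*(T)\ge\big(0.09\Lambda D^*-\tfrac12\big)\|T\|-\sigma\alpha_k\ge3\alpha_k>\phi_k,$$

and the step is rejected.

Suppose that $k<N$ and $\|T\|>0.8D^*$. Then $\alpha\|d_k\|\ge0.79D^*$ and $\|d_k\|\le\|d_N\|/1.48$. Since $\alpha_N\|d_N\|\to D^*$, we obtain $\delta\alpha\|g_k\|^2\ge1.1\Delta$. The Armijo threshold $\Delta+\phi_k-\delta\alpha\|g_k\|^2$ is thus negative, while $F(T)\ge0$.

Finally, let $k=N$. Then $\|T\|>0.8D^*$, and the threshold is at most $\Delta(1-1/(\lambda\rho))<0$. □

### 4.3 Proof of Theorem 4.1

**Placing the pieces.** Take a rapidly increasing sequence $N_1,N_2,\dots$ from the chosen subsequence, with $N_1$ large. Let $\Delta_j$ be the corresponding heights, and require

$$\Delta_{j+1}\le\tfrac14(1-1/\lambda)\Delta_j. \tag{4.6}$$

Let $U_j$ be the rotation through the angle $1/j$ about $e_3$. Define the sites

$$Q_j=2\Delta_je_3,\qquad S_j=Q_j-DU_je_1,\qquad R_{j+1}=Q_j+U_jJ^{(N_j)}.$$

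They will be visited in the order $S_1,Q_1,R_2,S_2,Q_2,\dots$. We assign:

- to $Q_j$, the zigzag with $N=N_j$, rotated by $U_j$;
- to $S_j$, the relay that feeds this zigzag, with height $2\Delta_j$, also rotated by $U_j$;
- to $R_j$, a relay with height $3\Delta_j$, $a=10^{-N_j}$ and $J=S_j-R_j$, for which $\|J\|\ge D/2$.

Each relay has a free large integer $m$, which will be chosen last. The step and gradient arriving at a relay do not depend on any of these integers.

The long step from one site to the next equals the difference of the two sites. To make it join the exit point of one to the entry point of the next, we place the local origin for site $Z$ at $Z+o_Z$. For successive sites $Z,Z'$ we require

$$o_Z-o_{Z'}=\text{entry}(Z')-\text{exit}(Z),$$

where entry and exit points are measured from the local origins. We define $o_Z$ as the sum of these differences over $Z$ and all later sites. Then $o_Z=O(\Delta_j^3)$ for sites with index $j$, uniformly in the integers $m$.

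The points $U_jJ^*$ and $-DU_je_1$ are distinct, and none is a limit of the others. Surround them by disjoint balls in the shell $0.98D^*\le\|x\|\le1.5D$. The pieces of a relay with index $j$ are negative at distances greater than $O(\sqrt{\Delta_j})$ from its site. If $N_j$ grows fast enough, each relay is therefore negative outside its own ball.

Let $f$ be the supremum of all the pieces and of the background function

$$F_0(x)=\max\{0,\|x\|-2D\}-\big(\max\{0,(D^*/2)^2-\|x\|^2\}\big)^2.$$

These functions are uniformly weakly convex and uniformly Lipschitz on bounded sets. Also, $f=F_0$ outside a bounded set. Hence $f$ is weakly convex, globally Lipschitz and coercive. Moreover, $f\ge0$ for $\|x\|\ge D^*/2$.

**The run on $f$.** At the iterates of a relay, the value of that relay is positive. The background and all other pieces are nonpositive there. So $f$ coincides with the relay near these iterates.

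At the iterates of a zigzag, the background and all relays are negative. Every piece of the $i$th zigzag is bounded above, for $\|x\|\le1$, by

$$\tfrac12e_3^Tx+C\|x-(e_3^Tx)e_3\|-\Lambda\|x-Q_i\|^2+C\Delta_i^3,$$

where $C$ is independent of $i$. An iterate of the $j$th zigzag equals $Q_j+O(\Delta_j^3)$. Let $i\ne j$ and $M=\max\{\Delta_i,\Delta_j\}$. At that iterate, the bound is at most

$$\Delta_j-\Lambda M^2+O(M^3)\le\Delta_j-\tfrac12\Lambda\Delta_j^2.$$

The iterate's own piece has value at least $\Delta_j$. Hence Lemma 4.4 applies to $f$ in the local coordinates of each zigzag.

It remains to check that the long steps are accepted. A step out of a relay has stepsize 1 and requires a decrease of $\delta a^2=o(\Delta_j)$. It achieves $\Delta_j+O(\Delta_j^3)$. The step out of the $j$th zigzag has threshold $(1-1/\lambda)\Delta_j$. It reaches a value of at most $3\Delta_{j+1}$, which is strictly smaller by (4.6).

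Start at the point $2^{-m}\ell u$ of the relay at $S_1$. Then Steps 1 and 3, applied to $f$, follow the prescribed path. Since $Q_j\to0$, the origin is an accumulation point and $f(0)=0$.

**The origin is not stationary.** Near the origin, the background and the relays are bounded above by a negative constant. Hence $f$ is the supremum of the zigzag pieces there.

Each such piece has derivative $\frac12-2\Lambda e_3^T(x-c)$ in the direction $e_3$, where its center $c=Q_j+O(\Delta_j^3)$ satisfies $e_3^Tc>0$. This derivative is at least $1/4$ when $\|x\|\le1/(8\Lambda)$. Therefore $f(x+te_3)\ge f(x)+t/4$ for small $x$ and small $t\ge0$. It follows that $e_3^T\xi\ge1/4$ for all $\xi\in\partial f(0)$.

**Smoothing.** If $f$ is quadratic on an open set containing the closed ball of radius $\mu$ about $x$, then $\nabla\tilde f(x,\mu)=\nabla f(x)$. In that case $\tilde f(x,\mu)-f(x)$ depends only on $\mu$, $\omega$ and the Hessian.

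Call the steps starting at the sites with index $j$ the $j$th lap. In each relay, $f$ is a single quadratic on a neighborhood of $[0,\ell u]$ whose size is independent of all the integers $m$. The steps inside this neighborhood are reproduced exactly for small $\mu$.

The rest of the lap involves finitely many gradient evaluations and Armijo tests. The inequalities above for these tests, and for the active pieces, hold with positive margins independent of the integers $m$. Since $|\tilde f-f|\le\kappa\mu$, there is $\bar\mu_j>0$, also independent of these integers, such that Algorithm 2.1 reproduces the $j$th lap and the next search direction whenever its smoothing parameter is at most $\bar\mu_j$.

Choose $K_j$ with $\gamma_1^{K_j}\bar\mu_j\le\bar\mu_{j+1}$. Now take the integer $m$ at $S_j$ so large that $K_j$ successive steps in that relay end at points with gradient norm below $\gamma\bar\mu_{j+1}$. Step 2 reduces $\mu$ at each of these points as long as $\mu>\bar\mu_{j+1}$. Thus $\mu\le\bar\mu_{j+1}$ before the next lap begins. At the sites $R_j$, any large $m$ will do.

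By induction, Algorithm 2.1 follows the whole path whenever $\mu_0\le\bar\mu_1$. □

**Remark 4.1** A small change to Step 3 excludes this behavior. Adding $\varepsilon_1\|y_k\|/\|s_k\|$ to $t_k$, with $\varepsilon_1>0$, gives $\cos\vartheta\ge\varepsilon_1/(2+\varepsilon_1)$ at every step. The matrices (2.1) are then uniformly bounded and uniformly positive definite, so $\mu_k\to0$ as before. Proposition 2.5 holds without the denominator $\sqrt{\mu_k}$, and Assumption B alone gives $\Gamma(x_k)\to0$.

## 5 Conclusions

Between two reductions of the smoothing parameter, the conjugate gradient directions of Chen and Zhou can carry the iterates to a nonstationary point and back, even on a weakly convex function. Under Assumption B, the KL property prevents this. For image restoration with a blurring matrix of full column rank, the unmodified method therefore has only stationary accumulation points for every definable admissible potential. For every admissible potential, it converges for almost every observed image.

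We have not decided whether a nondefinable potential in (1.1) can produce a nonstationary accumulation point for exceptional data. We also do not know whether the whole sequence converges for every $b$ with the potentials (1.2).
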